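\documentclass[12pt]{article}

\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}

\title{Reconstructing a Finite Element Model of a Stepped Rod\\ from Two Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Galerkin finite element models, with consistent mass matrices, of a vibrating rod whose properties are constant on each element. The degrees of the elements are arbitrary but known. We prove that the fixed-free and fixed-fixed spectra determine the stiffness and mass of every element, up to one common factor. For two-node elements whose mass matrix has off-diagonal to diagonal ratio $\theta\in(0,1)$, this uniqueness holds if and only if $\theta\le 1/2$, which is exactly the Galerkin value. For linear elements we also give a recursive necessary and sufficient condition for existence, together with the solution. Strict interlacing of positive spectra suffices, at every size $n$, when $\lambda_n/\lambda_1<7+4\sqrt3$, and this constant is sharp for every $n\ge2$. An explicit test problem of arbitrary size and degree is included.
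\end{abstract}

\section{Introduction}

The basic inverse problem of discrete vibration theory starts from numbers
\begin{equation}\label{inter}
0<\lambda_1<\lambda_1^o<\lambda_2<\cdots<\lambda_{n-1}^o<\lambda_n .
\end{equation}
Up to the signs of its off-diagonal entries, exactly one real symmetric tridiagonal matrix has eigenvalues $(\lambda_i)_1^n$ and a leading principal submatrix with eigenvalues $(\lambda_i^o)_1^{n-1}$ \cite{hoch,hald,bg}. In mechanical terms, up to a common factor there is exactly one chain of springs and masses, anchored at the left, which has the first spectrum when its right end is free and the second when that end is held \cite{gk,ipv}. Gladwell, Jones and Willms \cite{gjw} found the matrix and the chain explicitly for equally spaced data. They closed by examining the chain as a discrete model of a rod in longitudinal vibration.

This theory depends on the mass matrix being diagonal, and the standard finite element model of a rod does not have a diagonal mass matrix. With linear elements its frequency equation is $\det(K-\lambda M)=0$, where $K$ and $M$ are both tridiagonal:
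\begin{equation}\label{KM}
K_{ii}=k_i+k_{i+1},\quad K_{i,i+1}=-k_{i+1},\qquad M_{ii}=m_i+m_{i+1},\quad M_{i,i+1}=\theta m_{i+1}.
\end{equation}
Here $k_i,m_i>0$ describe the $i^{th}$ element, $k_{n+1}=m_{n+1}=0$, and $\theta=1/2$. Elements of higher degree lead to wider bands. We ask whether the two spectra still determine the model, and which spectra occur. For \eqref{KM} there are $2n-1$ data and, after scaling, $2n-1$ unknowns, just as for the chain. However, a reduction of $(K,M)$ to standard form does not respect the element structure, so the classical theorem gives no answer.

Earlier work on finite element rods has changed either the data or the model. Ram and Gladwell \cite{rg} reconstructed a model from data that include eigenvectors. Gladwell \cite{g97,g99} (see also \cite{ipv}) allowed more general tridiagonal mass matrices with positive off-diagonal, and constructed infinite families of systems with a given spectrum or end response. We know of no earlier uniqueness theorem, or characterization of the data, for the two-spectra problem with a prescribed consistent element.

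In Section 2 we prove uniqueness, up to scale, for uniform Galerkin elements of arbitrary known degrees. For \eqref{KM} with $0<\theta<1$ and $n\ge2$ we show that uniqueness holds precisely when $\theta\le1/2$, so the usual linear element lies on the boundary. In that range of $\theta$ we then settle existence. Condition \eqref{inter} is no longer sufficient, and we find the sharp bound on $\lambda_n/\lambda_1$ below which it is. Section 3 gives consequences and describes the background of the method. In Section 4 the matrix of \cite{gjw} is turned into a finite element test problem.

\section{Main Results}

A \emph{rod} has nodes $0,1,\dots,n$, with node $0$ fixed. Its $i^{th}$ element joins nodes $i-1$ and $i$, and has stiffness and mass matrices $k_i\hat K$ and $m_i\hat M$ with $k_i,m_i>0$. The pair $(\hat K,\hat M)$, which may depend on $i$, is the \emph{type} of the element. We use two families of types.
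\begin{itemize}
\item In the \emph{Galerkin element of degree $p\ge1$}, $\hat K$ and $\hat M$ represent the forms $\int_{-1}^1u'^2$ and $\int_{-1}^1u^2$ on polynomials of degree at most $p$. The coordinates are the nodal values $u(\pm1)$ and $p-1$ interior values. A uniform segment with length $h$, area $A$, modulus $E$ and density $\rho$ has $k=2EA/h$ and $m=\rho Ah/2$.
\item In the \emph{two-node element with parameter $\theta\in(0,1)$},
$$\hat K=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \hat M=\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}.$$
\end{itemize}
After constants are absorbed into $k$ and $m$, the Galerkin element of degree one is the two-node element with $\theta=1/2$. The assembled matrices $K,M$ are positive definite. Deleting the row and column of node $n$ gives $K^o,M^o$. The \emph{two spectra} of the rod are those of $(K,M)$ and $(K^o,M^o)$, counted with multiplicity. Two rods are \emph{proportional} if their lists $(k_i,m_i)_1^n$ differ by one common factor.

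\begin{thm}\label{unique}
\textup{(a)} Let each element of a rod be a Galerkin element of any degree, or a two-node element with $\theta\le1/2$. Then every rod with the same sequence of types and the same two spectra is proportional to it.

\textup{(b)} Let $1/2<\theta<1$ and $n\ge2$. There is a non-empty open set of rods \eqref{KM}, each of which shares both spectra with a rod of the same form that is not proportional to it.
\end{thm}

The proof removes the elements one at a time from the free end. We need some notation and four lemmas.

Put $s=-\lambda$. Let $\cS$ be the set of rational functions
\begin{equation}\label{S}
Z(s)=\gamma+\mu s-\sum_j\frac{w_j}{s+x_j},\qquad \mu\ge0,\quad w_j>0,\quad x_j>0,\quad Z(0)>0,
\end{equation}
with distinct $x_j$. We write $\mu=\mu(Z)$, and let $\cS_r$ consist of the members with $\mu>0$ and exactly $r-1$ poles. On $s>0$ a member of $\cS$ is positive and concave, and $Z(s)/s$ decreases. A non-constant member preserves the sign of $\im s$, and so maps $\mathbb C\setminus(-\infty,0]$ into itself. If the $g_j$ are positive and the $y_j$ are positive and distinct, then
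\begin{equation}\label{recip}
G(s)=\sum_{j=1}^r\frac{g_j}{s+y_j}\quad\Longrightarrow\quad \frac1G\in\cS_r,\qquad \mu\Big(\frac1G\Big)=\frac1{\sum g_j},
\end{equation}
because $G$ has one zero, with negative derivative, between consecutive poles.

The \emph{dynamic stiffness} of a rod is the Schur complement of $K+sM$ onto node $n$,
\begin{equation}\label{Z}
Z_n(s)=\frac{\det(K+sM)}{\det(K^o+sM^o)} .
\end{equation}
The two spectra determine $Z_n$ up to a positive factor. Since $1/Z_n$ is a diagonal entry of $(K+sM)^{-1}$, \eqref{recip} shows that $Z_n\in\cS$ and $\mu(Z_n)>0$. For rods \eqref{KM} the off-diagonal entries of $K+sM$ do not vanish when $s<0$. The three-term recurrence for leading minors then shows that the determinants in \eqref{Z} are coprime. For these rods, therefore, $Z_n\in\cS_n$, the spectra satisfy \eqref{inter}, and $Z_n$ determines them.

Eliminating the interior coordinates from $\hat K+s\hat M$ leaves a $2\times2$ matrix with diagonal entries $f(s)$ and off-diagonal entries $\pm g(s)$; the sign will not matter. For a two-node element, $f=1+s$ and $g=1-\theta s$. Let $Z_i$ be the dynamic stiffness of the first $i$ elements. Then, with the $f$ and $g$ of the element concerned,
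\begin{equation}\label{rec}
Z_1=k_1f(m_1s/k_1),\qquad Z_i=\cE_{k_i,m_i}(Z_{i-1}),\qquad
\cE_{k,m}(Y)=kf(ms/k)-\frac{k^2g(ms/k)^2}{kf(ms/k)+Y(s)} .
\end{equation}
In particular $f\in\cS$ and $\mu(f)>0$. We must show that $\cE_{k,m}(Y)$ determines $k$ and $m$ although $Y\in\cS$ is unknown.

We begin with two-node elements. For $Z\in\cS_r$ with $r\ge2$, the derivative $Z'$ decreases strictly to $\mu(Z)$ on $[0,\infty)$. Define
\begin{equation}\label{F}
F(s)=(1+\theta)sZ'(s)-Z(s),\qquad s_*=\min\{s\ge0:\ (1-\theta^2)Z'(s)\le\mu(Z)\}.
\end{equation}
Note that $F(0)<0$, that $F(s)\to+\infty$ as $s\to\infty$, and that $s_*$ depends continuously on $Z$.

\begin{lem}\label{two}
Consider the two-node element with parameter $\theta$, and let $Z\in\cS_r$, $r\ge2$.

\textup{(i)} The representations $Z=\cE_{k,m}(Y)$ with $k,m>0$ and $Y\in\cS$ correspond one-to-one to the zeros $s_0\ge s_*$ of $F$, through $m=Z'(s_0)$ and $k=\theta ms_0$. The function $Y$ has $r-2$ poles, and $\mu(Y)>0$ if and only if $s_0>s_*$. Moreover
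\begin{equation}\label{Fprime}
F'(s_0)=\theta m\left(1-\frac{2\theta Z(s_0)}{Z(s_0)+Y(s_0)}\right).
\end{equation}

\textup{(ii)} If $\theta\le1/2$, there is at most one such zero, and it is simple. A zero $s_0>s_*$ exists if and only if $F(s_*)<0$.
\end{lem}

\begin{proof}
The representation reads
\begin{equation}\label{lin}
Z=k+ms-\frac{(k-\theta ms)^2}{k+ms+Y}.
\end{equation}
The last term has a double zero at $s_0=k/(\theta m)$. Hence $Z'(s_0)=m$ and $Z(s_0)=(1+\theta)ms_0$, so that $F(s_0)=0$.

Conversely, let $s_0$ be any positive zero of $F$, and put $m=Z'(s_0)$, $k=\theta ms_0$. Then $k+ms$ is the tangent to $Z$ at $s_0$, and \eqref{S} gives
$$k+ms-Z(s)=(s-s_0)^2G(s),\qquad G(s)=\sum_j\frac{g_j}{s+x_j},\qquad g_j=\frac{w_j}{(s_0+x_j)^2}.$$
In particular $k>Z(0)$ and $\sum g_j=m-\mu(Z)$. The only solution of \eqref{lin} is $Y=\theta^2m^2/G-k-ms$. By \eqref{recip} it has $r-2$ poles, which are negative and simple with negative residues. Its value at zero and its slope at infinity are
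\begin{equation}\label{slope}
Y(0)=\frac{kZ(0)}{k-Z(0)}>0,\qquad \lim_{s\to\infty}\frac{Y(s)}s=m\,\frac{\mu(Z)-(1-\theta^2)Z'(s_0)}{m-\mu(Z)} .
\end{equation}
This slope has the sign of $s_0-s_*$, which proves the correspondence. Next, $F'=\theta Z'+(1+\theta)sZ''$, while \eqref{lin} gives $Z''(s_0)=-2\theta^2m^2/(Z(s_0)+Y(s_0))$. This proves \eqref{Fprime}.

If $\theta\le1/2$, then \eqref{Fprime} and $Y(s_0)>0$ show that $F'>0$ at every zero of $F$ in $[s_*,\infty)$. So this interval contains at most one zero, and on it $F$ is negative to the left of that zero. As $F\to+\infty$, (ii) follows.
\end{proof}

For higher degrees $g$ need not have a real zero, and a different argument is required. We first compute the element.

\begin{lem}\label{elem}
Consider the Galerkin element of degree $p$, and put $\eta=g^2/f^2$.

\textup{(i)} We have $f=N/D$ and $g=T/D$, where $N,T,D$ are polynomials of degrees $p,p,p-1$ and $N(0)=1$. The zeros of $D$ are negative, $N$ and $D$ are coprime, $\eta(\infty)=(p+1)^{-2}$, and
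\begin{equation}\label{T}
T(s)=\sum_{i=0}^pt_i(-s)^i,\qquad t_0=1,\qquad \frac{t_{i+1}}{t_i}=\frac{2(p-i)}{(2p-2i-1)(i+1)(2p+1-i)} .
\end{equation}

\textup{(ii)} If $p\ge3$ and $0<s\le p$, then
$$\frac{sf'(s)}{f(s)}\le0.53,\qquad T(s)>0,\qquad \frac{sT'(s)}{T(s)}\ge-\frac32 .$$
Also $\eta(4p/5)\le0.09/p^2$ for $p\ge3$.
\end{lem}

\begin{proof}
Let $P_q$ be the Legendre polynomial, so that $P_q^{(j)}(1)=(q+j)!/(2^jj!(q-j)!)$ for $j\le q$. For $q\in\{p,p+1\}$ and $s>0$ put
$$u=\sum_{j\ge0}s^{-j-1}P_q^{(2j+1)},\qquad \psi=u'+P_q,\qquad A_q=\psi(1),\qquad B_q=u(1).$$
Then $\psi'=su$, and $u$ has degree $q-1$ and the parity of $q-1$. If $\deg v\le p$, then $P_q$ is orthogonal to $v'$, so
\begin{equation}\label{weak}
\int_{-1}^1(u'v'+suv)=\big[\psi v\big]_{-1}^1 .
\end{equation}
Thus $u$ minimizes $\int(u'^2+su^2)$ among polynomials of degree at most $p$ with its end values. It also follows that the $2\times2$ matrix of the element has the eigenvector $(1,(-1)^{q-1})$, with eigenvalue $z_q=A_q/B_q$. Hence $f=(z_p+z_{p+1})/2$ and $g=\pm(z_p-z_{p+1})/2$.

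The even polynomial $Q=su^2-\psi^2+P_q^2$ satisfies $Q'=-2P_qu''$. By orthogonality $\int xQ'=0$, and therefore
$$\int_{-1}^1(su^2-u'^2)=\int_{-1}^1Q=2Q(1)=2(sB_q^2-A_q^2+1).$$
By \eqref{weak}, $\int(su^2+u'^2)=2A_qB_q$. By the minimum property, $dz_q/ds=\int u^2/(2B_q^2)$. Together these give
\begin{equation}\label{ric}
2sz_q'=z_q+s-z_q^2+B_q^{-2}.
\end{equation}

(i) Define
$$N=Cs^{p+1}(A_pB_{p+1}+A_{p+1}B_p),\qquad T=(-1)^pCs^{p+1}(A_pB_{p+1}-A_{p+1}B_p),$$
and $D=2Cs^{p+1}B_pB_{p+1}$. The powers of $1/s$ in $A_q$ run from $0$ to $\lfloor q/2\rfloor$, and those in $B_q$ from $1$ to $\lceil q/2\rceil$, all with positive coefficients. So $N$ and $D$ are polynomials of the stated degrees, $D(0)\neq0$, and we can choose $C>0$ with $N(0)=T(0)=1$. The value of $\eta(\infty)$ follows from $z_q\sim2s/(q(q+1))$.

The Bessel polynomial $y_q(z)=\sum_jP_q^{(j)}(1)z^j$ satisfies $y_q(\pm z)=A_q\pm B_q/z$ when $s=z^{-2}$. Comparing coefficients gives $y_{p+1}=(1+(p+1)z)y_p+z^2y_p'$. Lommel's formula for $J_{p+1/2}^2+J_{-p-1/2}^2$ (\cite{as}, 10.1.27) states, in this notation, that
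$$W(z):=y_p(z)y_p(-z)=\sum_{j=0}^p\frac{(p+j)!}{(p-j)!}\binom{2j}{j}\Big(-\frac{z^2}4\Big)^j .$$
Consequently
\begin{align*}
A_pB_{p+1}-A_{p+1}B_p&=\frac z2\big(y_{p+1}(z)y_p(-z)-y_{p+1}(-z)y_p(z)\big)\\
&=z^2\Big((p+1)W+\frac z2W'\Big)=\frac1s\sum_{j=0}^p\frac{(p+1+j)!}{(p-j)!}\binom{2j}{j}(-4s)^{-j}.
\end{align*}
With $i=p-j$ this is \eqref{T}. In particular $T>0$ on $(-\infty,0]$.

Multiplying \eqref{ric} by $B_q^2$ shows that $A_q$ and $B_q$ have no common zero. Each zero of $D$ is therefore a pole of $z_p$ or $z_{p+1}$. It is negative, because the interior blocks of $\hat K$ and $\hat M$ are positive definite. At such a zero $N=\pm T\ne0$.

(ii) If $v(-1)=0$ and $v(1)=1$, then $\int(v'^2+sv^2)\ge2\sqrt s\int vv'=\sqrt s$. Hence $f\ge\sqrt s$. Average \eqref{ric} over $q=p,p+1$, using $(z_p^2+z_{p+1}^2)/2\ge f^2\ge s$ and $B_{p+1}\ge B_p$. We obtain
$$\frac{sf'}f\le\frac12+\frac1{2\sqrt s\,B_p(s)^2}.$$
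The right side increases with $s$, and $B_p(p)\ge(p+1)/2+P_p'''(1)/p^2\ge2+5/3$. For $s\le p$ the right side is thus at most $1/2+9/(242\sqrt3)<0.53$.

By \eqref{T}, $1/2<pt_1\le18/35$. The ratio $(i+1)t_{i+1}/(it_i)$ is at most $2/(3p)$ for $i=1$, and at most $1/(2p-1)\le2/(3p)$ for $i\ge2$. On $[0,p]$ the terms of $-T'$ therefore alternate and decrease, so $t_1(1-2s/(3p))\le-T'\le t_1$. Integration gives
$$1-t_1s\le T(s)\le1-t_1s\Big(1-\frac s{3p}\Big).$$
Hence $T\ge17/35$ and $-sT'/T\le18/17$ on $[0,p]$, and $T(4p/5)\le53/75$.

By \eqref{Z} and coprimality, $N=\prod_{j=1}^p(1+s/\xi_j)$, where the $\xi_j$ are the fixed-free eigenvalues of a single element. By the minimax principle $\xi_1,\xi_2,\xi_3$ do not increase with $p$. So for $s>0$, $N$ is bounded below by its value for $p=3$. From $z_3=s(s+15)/(6s+15)$ and $z_4=(s^2+45s+105)/(10s+105)$ we get
$$N(s)\ge1+\frac{64}{35}s+\frac{12}{35}s^2+\frac{16}{1575}s^3\ge3s+\frac{(3s-5)(4s-7)}{35}.$$
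Thus $N(4p/5)\ge12p/5$, and $\eta(4p/5)\le(53/(180p))^2<0.09/p^2$.
\end{proof}

The next lemma expresses the contribution of the unknown $Y$ in terms of $Z$ itself.

\begin{lem}\label{err}
For the Galerkin element of degree $p$, let $Z=\cE_{k,m}(Y)$ with $Y,Z\in\cS$, and write $Z$ as in \eqref{S}. Put $\tau=k/m$ and $e(s)=kf(s/\tau)-Z(s)$. Then for $s>0$,
$$e(s)=T(s/\tau)^2\ \min_v\ \sum_j\frac{w_j\,v(-x_j)^2}{T(-x_j/\tau)^2\,(s+x_j)},$$
where $v$ ranges over the real polynomials of degree less than $p$ with $v(s)=1$.
\end{lem}

\begin{proof}
By scaling $Z$ and $s$ we may take $k=m=1$. By \eqref{rec},
$$H:=\frac{De}{T^2}=\frac{N-DZ}{T^2}=\frac1{D(f+Y)} .$$
The last form shows that $H$ has no poles off the negative axis. On that axis $T>0$, so the middle form shows that the poles are simple and lie among the $-x_j$, with residues $w_jD(-x_j)/T(-x_j)^2$. Also $H=O(s^{-p})$ at infinity. For $\deg v<p$, the partial fraction expansion of $vH$ is therefore
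$$v(s)H(s)=\sum_j\frac{w_j\,v(-x_j)D(-x_j)}{T(-x_j)^2(s+x_j)}=:\langle v,D\rangle .$$
Fix $s>0$. The bilinear form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and $D$ is orthogonal to every such $v$ with $v(s)=0$. The minimum is thus attained at $v=D/D(s)$, and equals $H(s)/D(s)$. Finally $e=T^2H/D$.
\end{proof}

\begin{lem}\label{high}
For the Galerkin element of degree $p\ge2$, a function $Z\in\cS$ has at most one representation $Z=\cE_{k,m}(Y)$ with $k,m>0$ and $Y\in\cS$.
\end{lem}

\begin{proof}
Take two representations. After ordering them, and scaling $Z$ and $s$, we may assume that their parameters are $(1,1)$ and $(\kappa,\kappa/\tau)$ with $\tau\ge1$. Write
\begin{equation}\label{both}
Z(s)=f(s)-e(s)=\kappa f(s/\tau)-\tilde e(s).
\end{equation}
Members of $\cS$ are positive for $s>0$, so \eqref{rec} gives
\begin{equation}\label{size}
0\le e(s)\le\eta(s)f(s),\qquad 0\le\tilde e(s)\le\eta(s/\tau)\,\kappa f(s/\tau)\qquad(s>0).
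\end{equation}
A zero $\zeta$ of $T$ lies off $(-\infty,0]$. By \eqref{rec}, $e$ vanishes at least to second order at $\zeta$, and so does $\tilde e$ at $\tau\zeta$. If $\tau=1$, then $f(\zeta)=\kappa f(\zeta)$. This gives $\kappa=1$, and the two functions $Y$ then agree as well. It remains to exclude $\tau>1$.

\emph{A first bound on $\tau$.} Letting $s\to\infty$ in \eqref{both} and \eqref{size} gives $\kappa/\tau\ge1-(p+1)^{-2}$. Taking $s=\tau\sigma$ gives $f(\tau\sigma)\ge(1-\eta(\sigma))\kappa f(\sigma)$. Since $\eta(\sigma)<1$,
\begin{equation}\label{coarse}
\frac{f(\tau\sigma)}{\tau f(\sigma)}\ge\Big(1-\frac1{(p+1)^2}\Big)\big(1-\eta(\sigma)\big)\qquad(\sigma>0).
\end{equation}
The left side is a decreasing function of $\tau$.

\emph{The case $p\ge3$.} Take $\sigma=4p/5$. By Lemma \ref{elem}(ii), the right side of \eqref{coarse} is at least $(15/16)(0.99)>0.92$. At $\tau=5/4$ the left side is at most $(5/4)^{-0.47}<0.91$. So $\tau<5/4$, and $\tau\sigma<p$.

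The $t_i$ are positive, so $\tau^{-p}T(-x)\le T(-x/\tau)\le T(-x)$ for $x>0$. Apply Lemma \ref{err} to both representations. They involve the same $w_j$ and $x_j$, and hence
\begin{equation}\label{ratio}
T(s/\tau)^2e(s)\ \le\ T(s)^2\tilde e(s)\ \le\ \tau^{2p}\,T(s/\tau)^2e(s)\qquad(s>0).
\end{equation}
We shall twice use the inequality $1-a+ab\ge b^a$, valid for $0\le a\le1$ and $b>0$.

As $s\to\infty$, the left half of \eqref{ratio} gives $\tilde e\ge(\tau^{-2p}+o(1))e$. With \eqref{both} and \eqref{size} this yields
$$\frac\kappa\tau\ge1-\frac{1-\tau^{-2p}}{(p+1)^2}\ge\tau^{-2p/(p+1)^2}\ge\tau^{-3/8}.$$
At $s=\tau\sigma$, Lemma \ref{elem}(ii) gives $T(\tau\sigma)\ge\tau^{-3/2}T(\sigma)>0$. The right half of \eqref{ratio} then gives $e\ge\tau^{-2p-3}\tilde e\ge\tau^{-3p}\tilde e$. Hence
$$\tau^{0.53}f(\sigma)\ge f(\tau\sigma)\ge\kappa f(\sigma)\big(1-\eta(\sigma)(1-\tau^{-3p})\big)\ge\kappa f(\sigma)\tau^{-3p\eta(\sigma)}\ge\kappa f(\sigma)\tau^{-0.09}.$$
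We have shown that $\tau^{0.625}\le\kappa\le\tau^{0.62}$, which is impossible for $\tau>1$.

\emph{The case $p=2$.} Here
\begin{equation}\label{quad}
f=\frac{3s^2+26s+15}{12s+30},\qquad g=\frac{s^2-4s+15}{12s+30}.
\end{equation}
For $\sigma=3$ the right side of \eqref{coarse} is $0.88$, while at $\tau=3/2$ the left side is less than $0.85$. So $L=\log\tau$ satisfies $0<L^2<0.17$.

Let $\zeta=2+i\sqrt{11}$, a zero of $g$, and put $\Phi(t)=\log Z(\zeta\exp t)$, using the principal branch. By \eqref{size}, $Z$ is unbounded as $s\to\infty$ and so is non-constant. Since $0<\arg\zeta<\pi/3$, the function $\Phi$ is analytic for $|\im t|\le2$, and $|\im\Phi|<\pi$ there. For real $t$ put $\phi=\im\Phi$. Then
$$\frac{|\phi'''(t)|}6\le\frac{|\Phi'''(t)|}6=\frac1{8\pi}\left|\int_0^{2\pi}\im\Phi\big(t+2\exp(i\omega)\big)\exp(-3i\omega)\,d\omega\right|\le\frac\pi4 .$$
The double zeros of $e$ at $\zeta$ and of $\tilde e$ at $\tau\zeta$ give
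$$\phi(0)=\phi(L),\qquad \phi'(0)=\phi'(L)=\im\frac{\zeta f'(\zeta)}{f(\zeta)}=\frac{2\sqrt{11}}{75}.$$
The divided difference $\phi[0,0,L,L]$ is therefore $4\sqrt{11}/(75L^2)$, which exceeds $1$. But it equals $\phi'''(t)/6$ for some $t\in[0,L]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
(a) Scale one rod so that both have the same $Z_n$. Suppose that they have the same $Z_i$ for some $i\ge2$. If element $i$ has degree at least two, apply Lemma \ref{high}. If it is a two-node element, then by \eqref{lin} $Z_i$ differs from one of its tangents, so it has a pole and Lemma \ref{two} applies. In both cases the rods have the same $k_i$, $m_i$ and $Z_{i-1}$. By induction they have the same $Z_1$. Finally, $Z_1(0)=k_1f(0)$ and $\mu(Z_1)=m_1\mu(f)$ determine $k_1$ and $m_1$.

(b) Put $s_0=k_2/(\theta m_2)$, and consider the rods with
$$k_1+m_1s_0<(2\theta-1)(k_2+m_2s_0).$$
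They form a non-empty open set. For $Z=Z_2$, \eqref{Fprime} gives $F'(s_0)<0$. Since $F\to+\infty$, it has a further zero $s_1>s_0>s_*$. By Lemma \ref{two}(i), $Z_2=\cE_{\tilde k_2,\tilde m_2}(\tilde k_1+\tilde m_1s)$ with four positive parameters, and $\tilde k_2/\tilde m_2=\theta s_1\ne k_2/m_2$. Replacing the first two elements by these leaves $Z_n$, and hence both spectra, unchanged.
\end{proof}

We turn to existence, for rods \eqref{KM} with $0<\theta\le1/2$. Given data \eqref{inter}, put
$$Z_n(s)=\prod_{j=1}^n(s+\lambda_j)\Big/\prod_{j=1}^{n-1}(s+\lambda_j^o).$$
The residues of $1/Z_n$ are positive, so $Z_n\in\cS_n$. For $i=n,n-1,\dots,2$, form $F$ and $s_*$ from $Z_i$ by \eqref{F}, and test whether
\begin{equation}\label{test}
F(s_*)<0 .
\end{equation}
If the test fails, stop. Otherwise let $s_i$ be the zero of $F$ in $(s_*,\infty)$, and set
\begin{equation}\label{alg}
m_i=Z_i'(s_i),\qquad k_i=\theta m_is_i,\qquad Z_{i-1}=\frac{(k_i-\theta m_is)^2}{k_i+m_is-Z_i}-k_i-m_is .
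\end{equation}
At the end, read $k_1$ and $m_1$ from $Z_1=k_1+m_1s$.

\begin{thm}\label{exist}
Let $0<\theta\le1/2$ and $n\ge2$.

\textup{(a)} Data \eqref{inter} are the two spectra of a rod \eqref{KM} if and only if they pass all $n-1$ tests \eqref{test}. Up to a factor, the rod is then given by \eqref{alg}. Such data form an open set, on which the rod is a real analytic function of the data.

\textup{(b)} Every sequence $0<\lambda_1<\dots<\lambda_n$ is the fixed-free spectrum of a rod \eqref{KM}.

\textup{(c)} Fix such a sequence, and put $R=(\lambda_1+\lambda_n)^2/(\lambda_1\lambda_n)$. If $R<8/(1-\theta)$, then every choice of $(\lambda_i^o)$ satisfying \eqref{inter} gives the two spectra of a rod \eqref{KM}. If $R>8/(1-\theta)$, then some such choice does not. For $\theta=1/2$ the threshold is $\lambda_n/\lambda_1=7+4\sqrt3$.
\end{thm}

\begin{proof}
(a) By Lemma \ref{two}, a function $Z_i\in\cS_i$ equals $\cE_{k,m}(Y)$ for some $k,m>0$ and some $Y\in\cS$ with $\mu(Y)>0$ exactly when \eqref{test} holds. In that case $k,m,Y$ are given by \eqref{alg}, and $Y\in\cS_{i-1}$. The criterion follows from \eqref{rec} by induction. Each test is an open condition, and each $s_i$ is a simple zero. The implicit function theorem now gives the last statement.

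(b) Take $m_i=\varepsilon^{2i}$ and $k_i=\xi_im_i$, and multiply $K$ and $M$ on both sides by $\operatorname{diag}(\varepsilon^{-i})$. The resulting matrices are polynomials in $\varepsilon$ and $\xi$, and at $\varepsilon=0$ they equal $\operatorname{diag}(\xi_i)$ and $I$. Near $\varepsilon=0$, $\xi=\lambda$, their eigenvalues are simple and analytic. At that point the derivative of the eigenvalues with respect to $\xi$ is the identity. So for small $\varepsilon>0$ there are positive $\xi_i$ for which the eigenvalues are the $\lambda_i$.

(c) Let $R<8/(1-\theta)$. The choices of $(\lambda_i^o)$ fill an open box. By (a) and (b), the realizable ones form a non-empty open subset, so it suffices to show that this subset is closed in the box.

Suppose that a limit of realizable choices lies in the box but is not realizable. By continuity, the first test that it fails, say at stage $i$, gives $F(s_*)=0$. Lemma \ref{two}(i) then gives $Z_i=\cE_{k,m}(Y)$, where $k,m>0$, $\mu(Y)=0$, and $Y\in\cS$ has $i-2$ poles. Thus
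$$Y=\nu_0+\sum_{j=1}^{i-2}\frac{\nu_js}{s+x_j},\qquad \nu_j>0,\quad x_j>0.$$
This is the dynamic stiffness of a node which is joined to the ground by a spring $\nu_0$, and to separate point masses $\nu_j/x_j$ by springs $\nu_j$. Call this node $i-1$, and attach to it the element $(k,m)$ and the elements $i+1,\dots,n$ already found. The resulting system is positive definite, has $n$ degrees of freedom, and has dynamic stiffness $Z_n$ at node $n$. Its eigenvalues are therefore $\lambda_1,\dots,\lambda_n$.

Restrict the system to motions in which the point masses rest and nodes $i,\dots,n$ move together. Its matrices become
$$k\begin{bmatrix}1&-1\\-1&1+b\end{bmatrix},\qquad m\begin{bmatrix}1+a&\theta\\ \theta&1\end{bmatrix},\qquad\text{with } a\ge0,\ b>0.$$
The eigenvalues $\xi_1,\xi_2$ of this pair lie in $[\lambda_1,\lambda_n]$. Hence
$$R\ge\frac{(\xi_1+\xi_2)^2}{\xi_1\xi_2}=\frac{\big(2+2\theta+a+b(1+a)\big)^2}{b(1+a-\theta^2)}\ge\frac{4(1+a)(2+2\theta+a)}{1+a-\theta^2}\ge\frac8{1-\theta}.$$
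The last step holds because
$$(1-\theta)(1+a)(2+2\theta+a)-2(1+a-\theta^2)=(1+\theta)(1-2\theta)a+(1-\theta)a^2\ge0 .$$
This contradiction proves the first assertion.

Now let $R>8/(1-\theta)$. For $b>0$ and small $\delta\ge0$ put $Z=\cE_{1,1}(b-\delta s)$. This is the Schur complement of a positive definite $2\times2$ pencil, and it belongs to $\cS_2$. Its zeros $-\xi_1,-\xi_2$ satisfy
$$\frac{(\xi_1+\xi_2)^2}{\xi_1\xi_2}=\frac{(2+2\theta+b-\delta)^2}{b(1-\theta^2-\delta)} .$$
At $\delta=0$ the right side takes the value $R$ at some $b$ where its derivative in $b$ is non-zero. So it equals $R$ along a continuous curve $b=b(\delta)$.

The point $s_0=1/\theta$ is a zero of $F$ for every such $\delta$. By \eqref{slope}, $s_*=s_0$ when $\delta=0$ and $s_*>s_0$ when $\delta>0$. By \eqref{Fprime}, $F'(s_0)>0$ when $\delta=0$. It follows that $F(s_*)>0$ for small $\delta>0$. Fix such a $\delta$, and rescale $s$ so that the zeros of $Z$ are $-\lambda_1$ and $-\lambda_n$. This does not change $F(s_*)$. Define $Z^\varepsilon$ by
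$$\frac1{Z^\varepsilon}=\frac1Z+\varepsilon\sum_{j=2}^{n-1}\frac1{s+\lambda_j},\qquad\varepsilon>0.$$
The zeros of $Z^\varepsilon$ are $-\lambda_1,\dots,-\lambda_n$, and its poles strictly interlace them. As $\varepsilon\to0$, $Z^\varepsilon$ and its derivative converge to $Z$ and $Z'$ uniformly on compact subsets of $[0,\infty)$, and $\mu(Z^\varepsilon)\to\mu(Z)$. So $Z^\varepsilon$ fails the first test when $\varepsilon$ is small.

For $\theta=1/2$, the equation $R=16$ is equivalent to $\lambda_n/\lambda_1=7+4\sqrt3$.
\end{proof}

\section{Discussion}

Theorem \ref{unique} does not assume that the mesh is known. For a Galerkin element $k/m=4E/(\rho h^2)$ and $km=E\rho A^2$, so we have

\begin{cor}
Suppose that the degree, modulus and density of each uniform Galerkin element are known. Then the two spectra determine the lengths of the elements exactly, and their cross-sectional areas up to a common factor.
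\end{cor}

There is also a counterpart of the theorem that one spectrum determines a persymmetric Jacobi matrix \cite{hoch,hald}.

\begin{cor}
Consider mirror-symmetric rods, fixed at both ends, with $2n$ uniform Galerkin elements of given degrees. Among them, one spectrum determines all $k_i$ and $m_i$ up to a common factor.
\end{cor}

\begin{proof}
The symmetric and antisymmetric modes give the fixed-free and fixed-fixed spectra of one half. By Cauchy's interlace theorem these are the alternate terms of the ordered spectrum. Apply Theorem \ref{unique}(a) to the half.
\end{proof}

Theorem \ref{exist} also describes all isospectral rods \eqref{KM} for $0<\theta\le1/2$. Up to proportionality, the rods with a given fixed-free spectrum are parametrized analytically, and without repetition, by a non-empty open subset of the box $\prod(\lambda_i,\lambda_{i+1})$. Below the threshold in (c), this subset is the whole box.

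The equally spaced data of \cite{gjw} are $\lambda_i=a_o+2c(i-1)$ and $\lambda_i^o=\lambda_i+c$, with $c>0$. By Theorem \ref{exist}(c) they belong to a rod of linear elements whenever $c(n-1)<(3+2\sqrt3)a_o$. Some restriction is needed. For the data $1<8<15$ we have
$$Z_2=s+8-\frac{49}{s+8},\qquad s_*=7\sqrt3-8,\qquad F(s_*)=\frac{28}{\sqrt3}-16>0,$$
so no rod of linear elements has these spectra, although one has the spectra $1<7<13$. In the case $a_o=c$ our bound covers $n\le7$. We have not decided whether these data pass the tests for all larger $n$.

The knowledge of the types cannot simply be dropped from Theorem \ref{unique}. By \eqref{quad}, a single quadratic element with $k=m=1$ has $\lambda_1+\lambda_2=26/3$, $\lambda_1\lambda_2=5$ and $\lambda_1^o=5/2$. Since $R=676/45<16$, some rod of two linear elements has the same two spectra.

For degrees $p\ge2$ the problem is overdetermined, but the reconstruction is still finite. Let $\zeta$ be a zero of $T$. The ratio $\tau=k_i/m_i$ is one of the finitely many positive solutions of
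$$\frac{\tau\zeta Z_i'(\tau\zeta)}{Z_i(\tau\zeta)}=\frac{\zeta f'(\zeta)}{f(\zeta)},$$
and $k_i=Z_i(\tau\zeta)/f(\zeta)$. By Lemma \ref{high}, at most one candidate has $k_i>0$ and leaves a remainder in $\cS$.

Several of our tools are classical. Removing a section from a driving-point function at a zero of its transmission, as in Lemma \ref{two}(i), is the basic step of the network synthesis of Brune \cite{brune} and Darlington \cite{darl}. Lemma \ref{err} is a form of the remainder formula for multipoint Pad\'e approximation of Markov functions \cite{gl}. The connection of high-degree elements with Pad\'e approximants and Bessel functions appears in Ainsworth's dispersion analysis \cite{ains}. In synthesis there is freedom in the choice of the transmission zeros, and different choices give different networks with the same response. The new point here is that prescribing a Galerkin type removes this freedom entirely. Theorem \ref{unique}(b) shows that prescribing other types need not.

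\section{A Finite Element Model Problem}

We use the main theorem of \cite{gjw}. Let $B$ be the symmetric tridiagonal matrix of order $n\ge2$ with $B_{ii}=n$ and
$$B_{i,i+1}^2=\frac{i(2n-i-1)}4\quad(i\le n-2),\qquad B_{n-1,n}^2=\frac{n(n-1)}2 .$$
Then $B$ has eigenvalues $1,3,\dots,2n-1$, and $B^o$ has eigenvalues $2,4,\dots,2n-2$. Because the diagonal of $B$ is constant, this result carries over to finite elements.

Take
\begin{equation}\label{model}
k_i=m_i=(i-1)!\,(2n-i)!,\qquad i=1,\dots,n.
\end{equation}
In suitable units this is a rod of one material on a uniform mesh, with areas proportional to the spring stiffnesses found in \cite{gjw}. Let $\Delta=\operatorname{diag}(k_i+k_{i+1})$, where $k_{n+1}=0$. Let $\Omega$ be the symmetric tridiagonal matrix with zero diagonal and $\Omega_{i,i+1}=k_{i+1}$. For $i<n$ we have
$$\frac{k_{i+1}}{k_i+k_{i+1}}=\frac i{2n},\qquad \frac{k_i}{k_i+k_{i+1}}=\frac{2n-i}{2n}.$$
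Hence $n\Delta^{-1/2}(\Delta-\Omega)\Delta^{-1/2}$ is the matrix $B$, with negative off-diagonal. The eigenvalues of $(\Omega,\Delta)$ are thus $1-j/n$ with $j$ odd, and those of $(\Omega^o,\Delta^o)$ are $1-j/n$ with $j$ even, where $0<j<2n$.

For two-node elements $K=\Delta-\Omega$ and $M=\Delta+\theta\Omega$. The two spectra are therefore the odd- and even-numbered terms of
\begin{equation}\label{data}
\frac{j}{(1+\theta)n-\theta j},\qquad j=1,2,\dots,2n-1 .
\end{equation}
For linear elements these numbers are $2j/(3n-j)$. Every gap lies between $2/(3n)$ and $6/n$, so the data are evenly spaced to within a factor of nine at every size. For $\theta\le1/2$, Theorem \ref{unique} shows that \eqref{model} is, up to a factor, the only rod \eqref{KM} with the spectra \eqref{data}. An implementation of \eqref{alg} can also be checked at each stage, since in exact arithmetic every $s_i$ equals $1/\theta$.

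Now use \eqref{model} with Galerkin elements of a common degree $p$. By \eqref{Z} and Lemma \ref{elem}(i), the interior block of each element has determinant proportional to $D$. Eliminating these blocks leaves $f\Delta\pm g\Omega$. The sign is immaterial, because both sets of numbers $1-j/n$ are symmetric about zero. With $0<j<2n$, the two frequency equations are
$$\prod_{j\ \mathrm{odd}}\big(nN(s)-(n-j)T(s)\big)=0,\qquad D(s)\prod_{j\ \mathrm{even}}\big(nN(s)-(n-j)T(s)\big)=0 .$$
Every eigenvalue $\lambda=-s$ is thus obtained from an explicit polynomial of degree at most $p$, however large $n$ is.

\section{Conclusion}

The fixed-free and fixed-fixed spectra determine, up to scale, every rod assembled from uniform Galerkin elements of known degrees. The classical uniqueness theorem for spring-mass chains therefore extends to consistent mass matrices. Among two-node elements it fails as soon as the mass coupling exceeds the Galerkin value $\theta=1/2$.

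The classical existence theorem extends only in part. For linear elements, interlacing must be supplemented by the $n-1$ tests \eqref{test}. These hold automatically when the highest natural frequency is less than $2+\sqrt3$ times the lowest, and no larger constant has this property. When the tests hold, \eqref{alg} constructs the rod. The model \eqref{model}, with spectra \eqref{data}, provides exact data of any size on which to try that construction.

\end{document}
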